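\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[]{On the Speed of Unwinding\\ and Applications to Random Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Blaschke unwinding, Hardy spaces, value distribution, random polynomials}

\begin{abstract}
Let $f$ be a polynomial of degree $n$ with $|f|\le 1$ on the unit circle. We prove that, for every fixed $\varepsilon>0$, the first
$$\exp\big(C_\varepsilon\sqrt{\log n\log\log n}\,\big)=n^{o(1)}$$
terms of its unwinding series approximate $f$ to within $\varepsilon$ in $L^2$. More generally, for $f\in H^p$ with $p>2$, this many terms (with a constant that also depends on $p$) are as accurate in $L^2$ as the Taylor polynomial of degree $n$, up to an error $\varepsilon\|f\|_p$. The general statement fails for $p=2$, and its exponent $1/2$ of $\log n$ cannot be lowered, even on $H^\infty$. We apply the result to polynomials with random coefficients.
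\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is concerned with the number of terms of the unwinding series that are needed to approximate a function. Let $\D$ be the unit disk and $\T$ its boundary; measures, integrals and norms on $\T$ refer to normalized arclength. Given a nonzero $f$ in the Hardy space $H^2$, we factor
$$f=B_0G_0,\qquad G_k-G_k(0)=B_{k+1}G_{k+1},$$
where the $B_k$ are inner, the $G_k$ are outer and $a_k=G_k(0)>0$. If some $G_k$ is constant, the process stops and all later terms are zero. For a polynomial, each $B_k$ is simply the finite Blaschke product over the roots in $\D$. The first $K$ terms of the \emph{unwinding series} are
$$U_Kf=a_0B_0+a_1B_0B_1+\dots+a_{K-1}B_0B_1\cdots B_{K-1}.$$

A polynomial of degree $n$ is reproduced exactly by $n+1$ terms. Steinerberger and Wu \cite{sw} single out the speed of this process as the main question about it, and in \cite{sumry} they ask what can be proved in view of experiments in which far fewer steps suffice. Our first result is that $n^{o(1)}$ steps achieve any fixed accuracy, wherever the roots may lie, as long as the $L^4$ and $L^2$ norms of the polynomial are comparable.

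\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, for $n\ge3$ and $0<\varepsilon<1$, every polynomial $f$ of degree at most $n$ satisfies
$$\|f-U_Kf\|_2\le\varepsilon\|f\|_4\qquad\text{whenever}\qquad K\ge\exp\big(C\varepsilon^{-8}\sqrt{\log n\log\log n}\,\big).$$
\end{theorem}

The Fourier series needs a positive proportion of all $n+1$ terms for the same task, even if the terms may be chosen freely; the Rudin--Shapiro polynomials are an example. Theorem \ref{t1} is a special case of a comparison between the two expansions. We write $T_nf$ for the Taylor polynomial of $f$ of degree $n$.

\begin{theorem}[Main Result]\label{t2}
There is an absolute constant $C$ with the following property. Let $2<p<\infty$, $f\in H^p$, $n\ge3$ and $0<\delta\le1$. If
$$K\ge\exp\big(C\delta^{-2}\sqrt{\log n\log\log n}\,\big),$$
then, with $C_p$ depending only on $p$,
$$\|f-U_Kf\|_2\le\|f-T_nf\|_2+C_p\,\delta^{\frac12-\frac1p}\|f\|_p.$$
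\end{theorem}

The last term accounts for energy carried by a set of measure $\delta$. Some such term is necessary: the unwinding series of $1+z+\dots+z^n$ is its Fourier series (see \S\ref{ex}), so an error $\varepsilon\|f\|_2$ cannot be achieved with $o(n)$ terms.

One might expect the true number of steps in Theorem \ref{t2} to be bounded, or perhaps a power of $\log n$. It is not: for fixed $\delta$ the theorem is optimal up to a factor $\log\log n$ in the exponent.

\begin{theorem}[Sharpness]\label{t3}
There are $c>0$ and functions $f_n\in H^\infty$ with $\|f_n\|_\infty=1$ such that, as $n\to\infty$,
$$\|f_n-T_nf_n\|_2\to0\qquad\text{while}\qquad\|f_n-U_{K_n}f_n\|_2\to1\quad\text{for}\quad K_n=\Big\lfloor\exp\Big(c\sqrt{\tfrac{\log n}{\log\log n}}\Big)\Big\rfloor.$$
\end{theorem}

Several questions remain. The functions in Theorem \ref{t3} are only close to polynomials of degree $n$. For bounded polynomials of degree $n$ themselves we prove the smaller lower bound $c\log n$ (see \S\ref{ex}); which bound is closer to the truth? Is the number of steps bounded independently of $n$ for random polynomials? Finally, our results concern the dependence on $n$ at a given accuracy. We make no claim that the dependence on $\varepsilon$ and $\delta$ is optimal, and we do not prove the exponential decay in $K$ that is seen in experiments.

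\section{Application to Random Polynomials}

\textbf{Unwinding.} The expansion is due to Coifman and was first studied in the thesis of Nahon \cite{nahon}. Qian \cite{qian} found it independently and proved convergence in $H^2$. His argument shows that
$$\|f-U_Kf\|_2\le\|f-T_nf\|_2\qquad\text{for}\quad K>n,$$
which is the estimate that Theorem \ref{t2} should be compared with. Coifman and Steinerberger \cite{cs} proved convergence in a scale of weighted spaces and asked \cite[\S4.1]{cs} how much is gained over the Fourier series. A heuristic explanation of the observed speed is given by Coifman, Steinerberger and Wu \cite[\S3.3]{csw}. Convergence in $H^p$ is due to Coifman and Peyri\`ere \cite{cp}. Lukianchikov, Nazarchuk and Xue \cite{lnx} obtain contraction estimates for a modified algorithm that factors on larger disks. We do not know of an earlier bound $o(n)$ for the number of steps that the original algorithm needs on bounded polynomials.

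We follow \cite{cp} in removing the whole inner factor at each step, whereas \cite{cs,nahon} remove only the Blaschke factor. The two conventions agree on polynomials, and our proof of Theorem \ref{t2} applies to both. Theorem \ref{t3} is proved for the first.\\

\textbf{Polynomials.} Steinerberger and Wu \cite{sw} analyze one step of the algorithm for polynomials with independent random roots. For independent random coefficients, Theorem \ref{t1} controls the iteration as a whole.

\begin{corollary}[Unwinding white noise]\label{c4}
Let $p_n(z)=\sum_{k=0}^n\xi_kz^k$, where the $\xi_k$ are independent, $\E\xi_k=0$, $\E|\xi_k|^2=1$ and $\sup_k\E|\xi_k|^4<\infty$. Let $1/2<\alpha<1$ and $K=\lceil\exp((\log n)^\alpha)\rceil$. Then
$$\|p_n-U_Kp_n\|_2/\|p_n\|_2\to0\qquad\text{in probability},$$
whereas the relative error of the best choice of $K$ Fourier terms tends to $1$ in probability.
\end{corollary}

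\section{Proofs}

We first prove a proposition about sequences of functions without zeros, from which Theorems \ref{t2} and \ref{t1} follow quickly. Theorem \ref{t3} is proved by a separate construction.

The idea is as follows. If the algorithm stalls, then there is a long run of small coefficients $a_k$ during which the remainder stays large on a set of measure $\delta$. Since no $G_k$ vanishes, the remainder has to avoid a large number of small moving targets, namely the partial sums of its own series, except at zeros of the $B_k$. As in Nevanlinna's second main theorem, a function that avoids many targets needs a long hyperbolic distance to become large, and only a distance of order $\log n$ is available. We use the classical tools of that theory, a Wronskian and Schottky's theorem, along Brownian paths; the use of Brownian motion in value distribution goes back to Davis \cite{davis} and Carne \cite{carne}. The square root comes from counting partitions. The letters $C,c$ denote positive absolute constants that may change from line to line.

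\subsection{Chains}
A \emph{chain} on a disk centered at $0$ is a finite sequence of holomorphic functions $G_k$ without zeros such that
$$a_k:=G_k(0)>0\qquad\text{and}\qquad|G_k-a_k|\le|G_{k+1}|.$$
The function $B_{k+1}=(G_k-a_k)/G_{k+1}$ is then holomorphic, bounded by $1$ and zero at the origin. For $k\le l$ we put
$$\Theta_{k,l}=B_{k+1}\cdots B_l,\qquad S_{k,l}=\sum_{k\le i<l}a_i\Theta_{k,i},\qquad\sigma_{k,l}=\sum_{k\le i<l}a_i,$$
with $\Theta_{k,k}=1$. For $k<l$ we have
\begin{equation}\label{chain}
G_k=S_{k,l}+\Theta_{k,l}G_l,\qquad|S_{k,l}|\le\sigma_{k,l},\qquad S_{k,l}(0)=a_k.
\end{equation}

\begin{proposition}\label{prop}
There are absolute constants $A\ge1$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\delta\le1$, put
$$N=\log n,\qquad\eta=\frac{\delta}{100},\qquad W=\big\lceil\exp\big(A\delta^{-1}\sqrt{N\log N}\big)\big\rceil,\qquad L=\frac{\log W}{\eta},$$
and assume $L\le N$. Let $G_0,\dots,G_{W-1}$ be a chain on $\{|z|<1+1/n\}$ with $|G_k|\le n$ and $a_k\le e^{-L}$ for all $k$. Then, with $\rho=1-1/n$, the set
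$$E=\{z\in\rho\T:|G_0(z)|\ge2e^{-L/2}\}$$
has normalized measure less than $\delta$.
\end{proposition}

Until the end of \S\ref{two} we suppose that $E$ has measure at least $\delta$, and we take $n$ large. The assumption $L\le N$ implies $\delta\ge N^{-1/4}$ and $W\le n$; note also that $\delta L\ge\sqrt N$. We write
$$w_k=\log\frac1{|G_k|},\qquad L_k=w_k(0)=\log\frac1{a_k}.$$
By \eqref{chain}, $|G_k|\ge|G_0|-We^{-L}\ge e^{-L/2}$ on $E$. The nonnegative harmonic function $w_k+N$ is therefore at most $2N$ on $E$. By Harnack's inequality it is at most $CnN$ at the origin, and on $\overline\D$ it is at most $Cn^2N$ and has gradient at most $Cn^3N$. Thus
\begin{equation}\label{apriori}
w_k\le L/2\ \text{ on }E,\qquad L_k\le n^2,\qquad|G_k'/G_k|\le n^4\ \text{ on }\overline\D.
\end{equation}

Let $d(\cdot,\cdot)$ be the distance in the metric $2|dz|/(1-|z|^2)$ on $\D$. Harnack's inequality says that $|\log h(z)-\log h(z')|\le d(z,z')$ for positive harmonic $h$. The Schwarz--Pick lemma gives, for holomorphic $\phi:\D\to\overline\D$,
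\begin{equation}\label{pick}
|\phi(z')-\phi(z)|\le C(1-|\phi(z)|)\qquad\text{if }d(z,z')\le2.
\end{equation}
Let $\omega$ be the harmonic measure of $E$ in $\rho\D$, let $Z_t$ be Brownian motion started at $0$, and let $\tau$ be the time at which it reaches $\rho\T$. Put $\gamma_0=0$, let $\gamma_{i+1}$ be the first time after $\gamma_i$ at which $d(Z_t,Z_{\gamma_i})=1$, and let $\nu$ be the first $i$ with $\gamma_i\ge\tau$.

\begin{lemma}\label{good}
With probability at least $\delta/4$ the path is \emph{good}, meaning that
$$Z_\tau\in E,\qquad\omega(Z_t)\ge\delta/2\ \text{ for all }t<\tau,\qquad\nu\le CN/\delta.$$
\end{lemma}

\begin{proof}
By the strong Markov property, the probability of reaching $\{\omega\le\delta/2\}$ and then exiting through $E$ is at most $\delta/2$. So the first two conditions hold with probability at least $\delta/2$. The function $\varrho(z)=-\log(1-|z|^2)$ satisfies
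$$\varrho\Big(\frac{z+\xi}{1+\bar z\xi}\Big)=\varrho(z)+\varrho(\xi)+\log|1+\bar z\xi|^2.$$
Hence $\varrho(Z_{\gamma_i})-ci$ is a martingale for some $c>0$, and $c\,\E\nu\le N+C$. Markov's inequality completes the proof.
\end{proof}

We also need a way of counting indices. Suppose the elements of a finite set of integers carry integer labels $\kappa(k)$. The \emph{stack} at an element $l$ consists of the elements $k\le l$ such that $\kappa(i)\ge\kappa(k)$ for all elements $i\in[k,l]$. Labels do not decrease along a stack, and an initial segment of a stack is again a stack.

\begin{lemma}\label{stack}
If $k<k'$ are consecutive in a stack, then every element strictly between them has label greater than $\kappa(k')$. Moreover, $l$ is determined by the multiset of labels in its stack.
\end{lemma}

\begin{proof}
The last element of $(k,k')$ with label at most $\kappa(k')$, if there were one, would belong to the stack. For the second claim let $l<l'$, and let $\mu$ be the smallest label in $(l,l']$. The stack at $l'$ contains every element with label $\mu$ of the stack at $l$, and at least one more.
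\end{proof}

\subsection{Two Counting Lemmata}\label{two}
Let $\Lambda_j=L(1+\eta)^j$, and let $W_j$ be the largest number of consecutive indices that all satisfy $L_k\ge\Lambda_j$. Thus $W_0=W$. Let $j_0$ be the first $j$ with $\Lambda_j\ge N^{10}$. The first lemma deals with extremely small coefficients.

\begin{lemma}\label{deep}
We have $W_{j_0}\le\exp(C\sqrt N/\delta)$.
\end{lemma}

\begin{proof}
Consider an interval of indices on which $L_k\ge\Lambda_{j_0}$, and give $k$ the label $\kappa(k)=j+1-j_0\ge1$ if $\Lambda_j\le L_k<\Lambda_{j+1}$. We claim that every stack $k_1<\dots<k_m$ satisfies
\begin{equation}\label{claim}
\sum_{s<m}\kappa(k_s)\le CN/\delta^2.
\end{equation}
By \eqref{apriori} we also have $\kappa(k_m)\le CN/\delta$. The labels in a stack therefore form a partition of an integer at most $CN/\delta^2$. An integer $x$ has at most $e^{C\sqrt x}$ partitions, so the lemma follows from \eqref{claim} and Lemma \ref{stack}. It suffices to prove \eqref{claim} for $m\le N^2$, because this case already excludes stacks with $\lfloor N^2\rfloor$ elements.

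Let $\lambda_s=\Lambda_{j_0}(1+\eta)^{\kappa(k_s)}$, so that $(1-\eta)\lambda_s\le L_{k_s}<\lambda_s$. Let $h_s$ be the Poisson integral in $\D$ of the values of $(w_{k_s}-\lambda_s)^+$ on $\T$. Then $h_s\le w_{k_s}+N$, so $h_s\le2N$ on $E$. On the other hand, the harmonic function $h_s-w_{k_s}+\lambda_s$ is nonnegative, and it is at least $\lambda_s-N$ on $E$. Hence
\begin{equation}\label{balance}
h_s\ge w_{k_s}-\lambda_s+(\lambda_s-N)\,\omega\qquad\text{in }\rho\D.
\end{equation}

Fix $s<m$ and write $k=k_s$, $l=k_{s+1}$, $S_s=S_{k,l}$. By Lemma \ref{stack}, $a_i\le a_k$ for $k\le i<l$, so $|S_s|\le na_k$. Put $Y_s=S_s/G_k$, so that $Y_s(0)=1$. By \eqref{chain}, the function $G_kY_s'$ can be written in two ways:
$$G_kY_s'=S_s'-S_s\frac{G_k'}{G_k}=-G_l\Big(\Theta_{k,l}'+\Theta_{k,l}\Big(\frac{G_l'}{G_l}-\frac{G_k'}{G_k}\Big)\Big).$$
Cauchy's estimate and \eqref{apriori} give $|G_kY_s'|\le n^6\min(a_k,|G_l|)=n^6a_ke^{-(w_l-L_k)^+}$ on $\T$. Since $L_k<\lambda_s\le\lambda_{s+1}$, the subharmonicity of $\log|G_kY_s'|$ yields
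\begin{equation}\label{wronski}
|G_kY_s'|\le n^6a_ke^{-h_{s+1}}\qquad\text{in }\D.
\end{equation}

We now choose a path. The function $\sum_{s<m}\log(na_{k_s}/|S_s|)$ is a sum of nonnegative superharmonic functions and is at most $N^3$ at the origin. So, except with probability $N^{-2}$,
\begin{equation}\label{lowS}
|S_s(Z_t)|\ge na_{k_s}e^{-N^5}\qquad\text{for all }s<m\text{ and }t\le\tau.
\end{equation}
Let $\tau_s$ be the minimum of $\tau$ and the first time at which $|Y_s'(Z_t)|\ge1/n$. Since $\E\tau\le1/2$, It\^o's isometry gives $\E|Y_s(Z_{\tau_s})-1|^2\le n^{-2}$. By Doob's inequality, except with probability $4N^2/n^2$,
\begin{equation}\label{rigid}
|Y_s(Z_t)-1|\le1/2\qquad\text{for all }s<m\text{ and }t\le\tau_s.
\end{equation}
By Lemma \ref{good} there is a good path satisfying \eqref{lowS} and \eqref{rigid}, and we fix one. For $s\le m$ let $t_s$ be the first time at which $h_s(Z_t)\le N^7$. Since the path ends in $E$, we have $t_s<\tau$.

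Let $s<m$ and $k=k_s$. We have $\tau_s\ge t_{s+1}$. Indeed, otherwise \eqref{lowS} and \eqref{rigid} would give $|G_k|\ge a_ke^{-N^5}$ at time $\tau_s$, and \eqref{wronski} would give $|Y_s'|\le n^6e^{N^5-N^7}<1/n$ at that time, which is impossible. Consequently $|G_k|\le2|S_s|\le2na_k$ along the path up to time $t_{s+1}$. By \eqref{balance},
$$h_s(Z_t)\ge(\delta/2-\eta)\lambda_s-3N\ge\delta\lambda_s/4\qquad\text{for }t\le t_{s+1}.$$
It follows that $t_s>t_{s+1}$ and, by Harnack's inequality,
$$d(Z_{t_{s+1}},Z_{t_s})\ge\log\frac{\delta\lambda_s}{4N^7}\ge2+\kappa(k_s)\log(1+\eta).$$
So at least $\kappa(k_s)\log(1+\eta)$ of the times $\gamma_i$ lie in $(t_{s+1},t_s]$. These intervals are disjoint and $\nu\le CN/\delta$, which proves \eqref{claim}.
\end{proof}

For larger coefficients the factor $n^6$ in \eqref{wronski} is too wasteful, and we have to use many targets at once. For $j<j_0$ put
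$$q_j=4+\Big\lceil\frac{A_0N}{\delta\Lambda_j}\Big\rceil,\qquad R_j=\frac{100\,q_j\log N}{\delta},$$
where the absolute constant $A_0$ is fixed at the end of the next proof, independently of $A$. We have $j_0\le C\delta^{-1}\log N$ and $\sum_j\Lambda_j^{-1}\le2/\log W$. Hence, if $A$ is large in terms of $A_0$ and $n$ is large,
\begin{equation}\label{sumR}
\sum_{j<j_0}R_j\le\frac{C(\log N)^2}{\delta^2}+\frac{CA_0N\log N}{\delta^2\log W}\le\frac{\log W}{12}.
\end{equation}

\begin{lemma}\label{shallow}
For $j<j_0$ we have $W_j+1\le e^{6R_j}(W_{j+1}+1)$.
\end{lemma}

\begin{proof}
Write $\Lambda,q,R$ for $\Lambda_j,q_j,R_j$. We have $4\le q\le N$ and $e^R\ge N^{400}$, and \eqref{sumR} gives $R\le\log W\le\eta\Lambda$. Let $I$ be an interval of indices on which $L_k\ge\Lambda$, and put
$$\sigma=e^{-(1-\eta)\Lambda},\qquad\beta=e^{-(1+2\eta)\Lambda}.$$
Then $\sum_{k\in I}a_k\le\sigma$. Call $k\in I$ \emph{visible} if $L_k<\Lambda_{j+1}$; in that case $a_k\ge W\beta$. It suffices to show that fewer than $e^{6R}$ indices are visible. A \emph{ladder} is a set of indices $k_1<\dots<k_q$ in $I$ such that
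$$a_{k_i}\ge\beta\qquad\text{and}\qquad\sigma_{k_i,k_q}\le4q\,a_{k_i}\qquad\text{for all }i.$$

\emph{Step 1: a subinterval of $I$ without a ladder contains at most $N^{11q}$ visible indices.}
Let $k<l$ lie in such a subinterval. To each $i\in[k,l)$ with $a_i\ge\beta$ attach the segment $[\sigma_{k,i},\sigma_{k,i}+4qa_i)$. If $q$ of these segments had a common point, their indices would form a ladder. So fewer than $q$ of them contain the point $\sigma_{k,l}$. The others lie in $[0,\sigma_{k,l})$ and have total length at most $q\sigma_{k,l}$. Therefore
$$\sigma_{k,l}\le\tfrac14\sigma_{k,l}+q\max_{k\le i<l}a_i+W\beta.$$
Label the visible indices of the subinterval by $\lfloor L_k\rfloor$. If $k$ is in the stack at $l$, then $a_i\le ea_k$ for all $i\in[k,l]$, visible or not, and we obtain $\sigma_{k,l}\le\frac43(eq+1)a_k\le4qa_k$. Every stack thus has fewer than $q$ elements. There are at most $2N^{10}$ labels, so Lemma \ref{stack} gives the claim.

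Suppose now that $I$ has at least $e^{6R}$ visible indices. By Step 1 it contains $Q=\lceil e^{4R}\rceil$ ladders $\mathcal A_1,\dots,\mathcal A_Q$, each lying entirely to the left of the next. Let $b_i$ and $b_i'$ be the first and last elements of $\mathcal A_i$.

\emph{Step 2: there are a ladder $\mathcal A$, with endpoints $b<b'$, a subset $\mathcal A'\subset\mathcal A$ with at least $q/2$ elements and a point $z_0\in\rho\D$ such that}
\begin{equation}\label{frozen}
\begin{gathered}
\omega(z_0)\ge\delta/2,\qquad|G_b(z_0)|=2\sigma,\qquad1-|\Theta_{b,b'}(z_0)|\le e^{-3R},\\
|S_{k,l}(z_0)|\ge e^{-R}\sigma_{k,l}\quad\text{for all }k<l\text{ in }\mathcal A'.
\end{gathered}
\end{equation}
The function
$$v_i=\sum_{k<l\text{ in }\mathcal A_i}\log\frac{\sigma_{k,l}}{|S_{k,l}|}$$
is a sum of nonnegative superharmonic functions, and $v_i(0)\le q^2\log(4q)\le3q^2\log N$. Let $\tau_i$ be the minimum of $\tau$ and the first time at which $|G_{b_i}(Z_t)|=2\sigma$. On a good path $\tau_i<\tau$, because $a_{b_i}\le\sigma$ and $2\sigma<e^{-L/2}$. Since $\E v_i(Z_{\tau_i})\le v_i(0)$, Markov's inequality and Lemma \ref{good} provide a good path with $\sum_iv_i(Z_{\tau_i})\le24Qq^2\delta^{-1}\log N$. At least $Q/2$ values of $i$ then satisfy $v_i(Z_{\tau_i})\le qR/2$. As $\nu\le N^2$, there is a set $\mathcal I$ of at least $Q/(2N^2)$ of these values for which the points $Z_{\tau_i}$ are at mutual distance at most $2$.

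Let $i_0=\min\mathcal I$, $z'=Z_{\tau_{i_0}}$ and $l=\max I$. From \eqref{chain} and $|G_l|\le n$ we get $|\Theta_{b_{i_0},l}(z')|\ge\sigma/n$. The products $\Theta_{b_i,b_i'}$, $i\in\mathcal I$, consist of disjoint groups of factors of $\Theta_{b_{i_0},l}$. Hence
$$\sum_{i\in\mathcal I}\big(1-|\Theta_{b_i,b_i'}(z')|\big)\le\log\frac n\sigma\le2N^{10}.$$
Choose $i\in\mathcal I$ whose term is at most $4N^{12}/Q$, and let $\mathcal A=\mathcal A_i$ and $z_0=Z_{\tau_i}$. The first line of \eqref{frozen} follows, using \eqref{pick}. At most $q/2$ pairs in $\mathcal A$ violate the inequality in the second line, and we obtain $\mathcal A'$ by deleting one element of each such pair.

\emph{Step 3: the situation \eqref{frozen} is impossible.}
For $k,l\in\mathcal A'$ put
$$F_k=\Theta_{b,k}G_k=G_b-S_{b,k},\qquad X_{k,l}=F_k-F_l,\qquad d_k=\min_{l\ne k}|X_{k,l}(z_0)|.$$
For $k<l$ we have $X_{k,l}=\Theta_{b,k}S_{k,l}=\sum_{k\le i<l}a_i\Theta_{b,i}$. Since $|\Theta_{b,i}|\ge|\Theta_{b,b'}|$ for $b\le i\le b'$, \eqref{frozen} implies
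\begin{equation}\label{sizes}
|X_{k,l}(z_0)|\ge\tfrac12e^{-R}\sigma_{k,l},\qquad\tfrac12e^{-(1+3\eta)\Lambda}\le d_k\le\sigma,\qquad|F_k(z_0)|\le3\sigma.
\end{equation}
Start a new Brownian motion $Z_t$ at $z_0$. Stop it at the first time $\tau'$ at which it reaches $\rho\T$ or a point where
$$1-|\Theta_{b,b'}|\ge e^{-2R}\qquad\text{or}\qquad|X_{k,l}-X_{k,l}(z_0)|\ge\tfrac1{10}|X_{k,l}(z_0)|\ \text{ for some }k<l.$$
The first of these two events has probability at most $e^{-R}$, since $1-|\Theta_{b,b'}|$ is nonnegative and superharmonic. For the second, note that
$$\E|\Theta_{b,i}(Z_{\tau'})-\Theta_{b,i}(z_0)|^2\le1-|\Theta_{b,i}(z_0)|^2\le2e^{-3R}.$$
By Minkowski's inequality the corresponding quantity for $X_{k,l}$ is at most $2e^{-3R}\sigma_{k,l}^2$, so the second event has probability at most $800q^2e^{-R}$. Thus, with probability at least $\delta/4$, neither event occurs and $Z_{\tau'}\in E$. In that case $|F_k(Z_{\tau'})|\ge\frac12e^{-L/2}$ for all $k\in\mathcal A'$.

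Let $\chi$ be the convolution of $\log|\cdot|$ with a fixed smooth probability density supported in $\{|\xi|\le1/4\}$. Then $|\chi(\xi)-\log^+|\xi||\le C$ and $0\le\Delta\chi\le C1_{\{|\xi|\le1/4\}}$. Put $\chi_k=\chi(F_k/d_k)$. By \eqref{sizes} and the preceding paragraph,
\begin{equation}\label{gain}
\E\chi_k(Z_{\tau'})-\chi_k(z_0)\ge\frac\delta4\cdot\frac\Lambda3-4\eta\Lambda-C\ge\frac{\delta\Lambda}{30}.
\end{equation}

Next let $z$ be a point of the path before time $\tau'$. At most one $k\in\mathcal A'$ has $|F_k(z)|\le d_k/4$, since two such indices would give $|X_{k,l}(z)|\le\frac12|X_{k,l}(z_0)|$. Suppose there is such a $k$, and choose $l$ with $|X_{k,l}(z_0)|=d_k$. On the hyperbolic disk of radius $1$ about $z$, each $\Theta_{b,i}$ with $i\le b'$ varies by at most $Ce^{-2R}$, by \eqref{pick}. On this disk, therefore, $F_k$ and $F_l$ have no zeros and, by \eqref{sizes}, $\frac45d_k\le|X_{k,l}|\le\frac65d_k$. So $F_k/X_{k,l}$ is holomorphic there, omits $0$ and $1$, and has modulus at most $1/2$ at the center. By Schottky's theorem it is bounded by an absolute constant on the disk of half the radius. Thus $|F_k|\le Cd_k$ on the smaller disk, and $|F_k'(z)|\le Cd_k/(1-|z|^2)$.

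We have shown that $\sum_k\Delta\chi_k\le C(1-|z|^2)^{-2}\le C\Delta\varrho$ along the path, with $\varrho$ as in Lemma \ref{good}. Since $0\le\varrho\le N$ on $\rho\overline\D$, It\^o's formula and \eqref{gain} give
$$\frac q2\cdot\frac{\delta\Lambda}{30}\le CN.$$
Here $C$ does not depend on $A_0$ or $A$. We fix $A_0>60C$ and obtain a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Lemma \ref{shallow}, \eqref{sumR} and Lemma \ref{deep} give
$$W=W_0\le W^{1/2}\big(1+\exp(C\sqrt N/\delta)\big).$$
For large $n$ this contradicts $\log W\ge\delta^{-1}\sqrt{N\log N}$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
Let $\|f\|_2=1$. We may assume that the process has not stopped before step $K$. We first recall some known facts \cite{cp,cs,qian}. Since $\|G_k\|_2^2=a_k^2+\|G_{k+1}\|_2^2$, the error $\|f-U_kf\|_2=\|G_k\|_2$ decreases in $k$, and $\sum a_k^2\le1$. Since $B_i(0)=0$ for $i\ge1$,
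$$G_k=P_+\big(\overline{B_0\cdots B_k}\,f\big),$$
where $P_+$ is the Riesz projection. Multiplication by $\overline{B_0\cdots B_k}$ is an isometry and lowers frequencies by at least $k$. Hence
\begin{equation}\label{known}
\|G_k\|_p\le C_p\|f\|_p,\qquad\|G_k-T_nG_k\|_2\le\|f-T_nf\|_2,
\end{equation}
and $\|G_K\|_2\le\|f-T_nf\|_2$ if $K>n$. We may thus assume $K\le n$. If the constant in the theorem is large, this forces $n$ to be large.

Define $N,W,L$ as in Proposition \ref{prop}, with $n^2$ in place of $n$. If the constant in the theorem is large, then $K\ge e^{4L}$; in particular $L\le N$. At most $e^{2L}$ coefficients exceed $e^{-L}$, so there are $W$ consecutive indices $k,\dots,k+W-1$ below $K$ whose coefficients are at most $e^{-L}$. Since $|G_i(z)|\le(1-|z|^2)^{-1/2}$, the corresponding functions $G_i(z/(1+2n^{-2}))$ satisfy the hypotheses of the proposition. With $r=(n^2-1)/(n^2+2)$, we conclude that $|G_k(r\zeta)|\le2e^{-L/2}$ for $\zeta$ outside a set $E'\subset\T$ of measure at most $\delta$. By H\"older's inequality and \eqref{known},
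\begin{align*}
\|f-U_Kf\|_2\le\|G_k\|_2&\le\|G_k1_{E'}\|_2+\|G_k-G_k(r\,\cdot)\|_2+2e^{-L/2}\\
&\le C_p\delta^{\frac12-\frac1p}\|f\|_p+\|f-T_nf\|_2+n(1-r)+2e^{-L/2}.
\end{align*}
The last two terms add up to at most $\delta$, because $n(1-r)\le3/n$, $L\ge\sqrt N$ and $\delta\ge N^{-1/4}$. As $\|f\|_p\ge1$, they are absorbed by the first term.
\end{proof}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c4}}
\begin{proof}
For Theorem \ref{t1}, apply Theorem \ref{t2} with $p=4$ and $\delta=(\varepsilon/C_4)^4$, where we may assume $C_4\ge1$, and note that $T_nf=f$.

In Corollary \ref{c4}, expanding the fourth power gives $\E\|p_n\|_4^4=O(n^2)$, and Chebyshev's inequality gives $\|p_n\|_2^2/n\to1$ in probability. So $\|p_n\|_4/\|p_n\|_2$ is bounded in probability. For every fixed $\varepsilon$, Theorem \ref{t1} applies once $n$ is large, and the first claim follows. Any $K$ Fourier terms carry energy at most $(K\sum_k|\xi_k|^4)^{1/2}$, which has expectation $O(\sqrt{Kn})=o(n)$.
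\end{proof}

\subsection{Proof of Theorem \ref{t3}}
We construct a long chain by repeated doubling, and then show that it can be approximated by a true unwinding.

\begin{lemma}\label{double}
For every large integer $d$ there is a chain $G_0,\dots,G_K$ on $\D$, with $K=2^d-1$ and $G_K\equiv1$, such that $\sum_{k<K}a_k\le e^{-d}$ and, as $d\to\infty$,
$$\|G_0(r\,\cdot)\|_2\ge1-o(1)\qquad\text{for}\quad r=\exp(-d^{-4d^2}).$$
\end{lemma}

\begin{proof}
Let $\Gamma\subset\T$ be an arc of measure $d^{-2}$, let $\omega_\Gamma$ be its harmonic measure in $\D$, and let $\tilde\omega_\Gamma$ be the conjugate function vanishing at $0$. For $1\le j\le d$ put
$$\lambda_j=2d(4d^2)^{j-1},\qquad\theta_j=\exp\big(-\lambda_jd^2(\omega_\Gamma+i\tilde\omega_\Gamma)\big),\qquad\phi_j(z)=z\theta_j(z).$$
Then $\theta_j(0)=e^{-\lambda_j}$ and $e^{-\lambda_jd^2}\le|\theta_j|\le1$.

We start from the chain that consists of the single function $1$. Suppose we have a chain $(G_k)$ of $2^{j-1}$ functions that ends with $1$ and satisfies $e^{-\lambda_j/2}\le|G_k|\le1$. With $c_k=(1+e^{-d})^{k-2^{j-1}}$, define
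$$\widetilde G_{2k}=c_k\,\theta_j\cdot(G_k\circ\phi_j),\qquad\widetilde G_{2k+1}=c_{k+1}\,G_k\circ\phi_j\qquad(0\le k<2^{j-1}).$$
These functions form a chain. Indeed, $\theta_j(0)a_k\le e^{-\lambda_j}\le e^{-d}|G_k\circ\phi_j|$ gives $|\widetilde G_{2k}-\widetilde G_{2k}(0)|\le|\widetilde G_{2k+1}|$. The Schwarz lemma gives $|B_{k+1}\circ\phi_j|\le|\phi_j|\le|\theta_j|$, and hence $|\widetilde G_{2k+1}-\widetilde G_{2k+1}(0)|\le|\widetilde G_{2k+2}|$. The new chain ends with $1$ and satisfies $e^{-\lambda_{j+1}/2}\le|\widetilde G_k|\le1$. By induction all its coefficients except the last are at most $e^{-2d}$. Also $z\widetilde G_0(z)=c_0\phi_j(z)G_0(\phi_j(z))$. After $d$ doublings we thus have $\sum_{k<K}a_k\le e^{-d}$ and
$$zG_0(z)=(1+e^{-d})^{-K}\,\phi_1\circ\dots\circ\phi_d(z).$$

Let $V$ be the set of points of $\D$ within Euclidean distance $d^{-2}$ of $\Gamma$. Outside $V$ the Poisson formula gives $\omega_\Gamma(z)\le Cd^2(1-|z|)$, so that
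$$\log\frac1{|\phi_j(z)|}\le C\lambda_jd^4\log\frac1{|z|}\le d^{3d}\log\frac1{|z|}\qquad(z\notin V).$$
The harmonic measure of the concentric arc of three times the length of $\Gamma$ is at least $c$ on $V$. By the mean value property, the set $\{\zeta\in\T:\phi(r\zeta)\in V\}$ therefore has measure at most $Cd^{-2}$ for every holomorphic $\phi:\D\to\D$ with $\phi(0)=0$. So, for $\zeta$ outside a set of measure $C/d$, none of the points $r\zeta,\phi_d(r\zeta),\dots,\phi_2\circ\dots\circ\phi_d(r\zeta)$ lies in $V$. For such $\zeta$,
$$\log\frac1{|\phi_1\circ\dots\circ\phi_d(r\zeta)|}\le d^{3d^2}\log\frac1r=d^{-d^2}.$$
Since $(1+e^{-d})^{-K}\to1$, the lemma follows.
\end{proof}

The next lemma is an analogue for chains of Carath\'eodory's theorem on approximation by finite Blaschke products.

\begin{lemma}\label{realize}
Let $G_0,\dots,G_K$ be a chain on $\D$ with $K\ge1$, $|G_K|<1$ and $\sigma_{0,K}\le1/10$. Then $G_0$ is a locally uniform limit of functions $f$ with $\|f\|_\infty\le1+\sigma_{0,K}$ whose unwinding coefficients begin with $a_0,\dots,a_K$.
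\end{lemma}

A \emph{disk} in a domain $X\subset\mathbb C^m$ is a map $h:\overline\D\to X$ that is holomorphic near $\overline\D$; its center is $h(0)$. We use the following three facts.
\begin{enumerate}
\item[(a)] (Poletsky \cite{pol}.) If $\varphi:X\to[0,\infty)$ is upper semicontinuous, then its \emph{envelope} $x\mapsto\inf\int_\T\varphi\circ h$, where $h$ ranges over the disks in $X$ with center $x$, is plurisubharmonic.
\item[(b)] (Siu \cite{siu}.) Let $U\not\equiv-\infty$ be plurisubharmonic. For every $t>0$, the points where its Lelong number is at least $t$ form an analytic set. If the Lelong number is at least $1$ on finitely many distinct connected hypersurfaces $\{g_j=0\}$, on which $dg_j\ne0$, then $U-\sum\log|g_j|$ extends plurisubharmonically across them.
\item[(c)] (Two constants.) Let $P$ be a small polydisk centered at $b^*\in\T^K$. There is a continuous function $\varpi:P\cap\D^K\to[0,1]$, tending to $1$ at $b^*$, with the following property. If $v$ is plurisubharmonic on $P\cap\D^K$, is at most $M\ge0$, and has $\limsup v\le0$ at every point of $P\cap\T^K$, then $v\le(1-\varpi)M$.
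\end{enumerate}
In (c), $\varpi$ is the product of the harmonic measures of the arcs of $\T$ in the $K$ factors. One maps each factor conformally to $\D$ and applies the Poisson inequality and Fatou's lemma.

\begin{proof}[Proof of Lemma \ref{realize}]
For $x=(b_1,\dots,b_K,y)$ define polynomials by $g_K=y$ and $g_k=a_k+b_{k+1}g_{k+1}$. Let
$$X=\{x\in\D^{K+1}:g_0\cdots g_K\ne0\},\qquad\mathcal M=\{x\in\T^K\times\D:g_0\cdots g_K\ne0\},\qquad\psi=\sum_{k=0}^K\log\frac4{|g_k|}.$$
The function $\psi$ is pluriharmonic and at least $1$ on $X$. The chain defines a map $(B_1,\dots,B_K,G_K)$ from $\D$ to $X$. We will push its boundary values to $\mathcal M$ while keeping control of $\psi$. The letter $O$ denotes an open neighborhood of $\mathcal M$ in $\mathbb C^{K+1}$.

\emph{Step 1: for every $O$, the envelope $v$ of $\psi1_{X\setminus O}$ vanishes identically.}
We first check that the hypersurfaces $H_j=\{g_j=0\}\cap\D^{K+1}$ are connected and that $dg_j\neq0$ on them. This is clear for $j=K$. For $j<K$ we have $\partial g_j/\partial b_{j+1}=g_{j+1}\ne0$ on $H_j$, and $H_j$ is the graph of $b_{j+1}=-a_j/g_{j+1}$ over the subset $Y=\{|g_{j+1}|>a_j\}$ of the polydisk in the other variables. The set $Y$ contains the connected set on which all these variables have modulus greater than $2^{-1/K}$. Every component $Y'$ of $Y$ meets that set, by the maximum principle for the plurisubharmonic function $(|g_{j+1}|-a_j)1_{Y'}$. So $Y$ is connected.

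By (a), $v$ is plurisubharmonic. Also $0\le v\le\psi$, and $v=0$ on $O\cap X$. Hence $U=v-\psi\le0$ extends plurisubharmonically to $\D^{K+1}$. At $b^*=(1,\dots,1)$ the functions $g_j=\sigma_{j,K}+y$ have distinct zeros in $\D$. Near $(b^*,-\sigma_{j,K})$ we may therefore use $(b,g_j)$ as coordinates, and there $\psi=\log(1/|g_j|)+O(1)$. Applying (c) to $v$ for each fixed small $g_j\ne0$ gives
$$U\le\varpi(b)\log|g_j|+O(1).$$
So for every $t<1$ the Lelong number of $U$ is at least $t$ on a nonempty open subset of $H_j$, and hence, by (b), on all of $H_j$. By (b) again, $v$ extends plurisubharmonically to $\D^{K+1}$. For $1/2\le s<1$ it vanishes near the compact set $\T^K\times s\T\subset\mathcal M$, and the maximum principle gives $v\equiv0$.

\emph{Step 2: near $\mathcal M$, the disks can be chosen so that $\psi$ changes little.}
Define
$$D_O(x)=\inf_{h(0)=x}\int_\T\Big(|\psi\circ h-\psi(x)|+8\,(\psi1_{X\setminus O})\circ h\Big),$$
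where $h$ ranges over disks in $X$. Step 1 and the mean value property give $D_O\le2\psi$. We claim that for every $\varepsilon>0$ there is a neighborhood $O(\varepsilon)$ of $\mathcal M$ such that $D_O\le\varepsilon$ on $O(\varepsilon)\cap X$ \emph{for every} $O$.

Fix $x^*\in\mathcal M$ and a small polydisk about $x^*$ on which $|\psi-\psi(x^*)|\le\varepsilon/4$. Let $v$ be the envelope of $|\psi-\psi(x^*)|+8\psi1_{X\setminus O}$. By Step 1, $v\le\psi+\psi(x^*)$, and $v\le\varepsilon/4$ at the points of the polydisk that lie in $O\cap X$. Applying (c) to $v-\varepsilon/4$ for fixed $y$ gives $v\le\varepsilon/4+2(1-\varpi(b))\psi(x^*)$. Thus $D_O\le v+\varepsilon/4\le\varepsilon$ on a neighborhood of $x^*$ that does not depend on $O$. This proves the claim.

\emph{Step 3: gluing.}
This step is standard \cite{bs,pol}. Let $u$ be a polynomial disk in $X$, let $\varphi:\T\times X\to[0,\infty)$ be upper semicontinuous, and let $\hat\varphi(\zeta)$ be the value at $u(\zeta)$ of the envelope of $\varphi(\zeta,\cdot)$. Then for every $\varepsilon>0$ there is a polynomial disk $\tilde u$ in $X$, agreeing with $u$ at $0$ to any prescribed order, such that
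$$\int_\T\varphi(\zeta,\tilde u(\zeta))\le\int_\T\hat\varphi+\varepsilon.$$
To see this, note that a disk $h$ with center $u(\zeta_0)$ can be translated to have center $u(\zeta)$ for $\zeta$ near $\zeta_0$. So $\hat\varphi$ is upper semicontinuous, and it has a continuous strict majorant $\Phi$ with $\int\Phi<\int\hat\varphi+\varepsilon$. By compactness, $\T$ splits into finitely many closed arcs on each of which the translates of a single disk $h$ lie in $X$ and give $\varphi(\zeta,\cdot)$ a mean less than $\Phi(\zeta)$. On very short intervals at the ends of each arc, replace $h(\xi)$ by $h(s(\zeta)\xi)$, where $s$ decreases continuously from $1$ to $0$. We obtain a continuous map $F:\T\times\overline\D\to X$, holomorphic in $\xi$, with
$$F(\zeta,0)=u(\zeta)\qquad\text{and}\qquad\iint_{\T^2}\varphi(\zeta,F(\zeta,\xi))<\int_\T\Phi.$$
By uniform approximation we may assume that $F=u(\zeta)+\sum_{i\ge1}e_i(\zeta)\xi^i$, a finite sum with Laurent polynomials $e_i$. Take $\tilde u(z)=F(z,z^M)$ with $M$ large. This polynomial takes values in $X$ on a thin annulus $r_0\le|z|\le1$ that does not depend on $M$, and it tends to $u$ uniformly on $|z|\le r_0$. As $(\zeta,\zeta^M)$ becomes equidistributed in $\T^2$, it has the required properties.

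\emph{Step 4: iteration.}
By dilating $(B_1,\dots,B_K,G_K)$ and truncating its Taylor series, we obtain a polynomial disk $u_0$ in $X$ with center $(0,\dots,0,a_K)$ that is as close to this map as we like on a given compact set. Let
$$O_j=O(2^{-j})\cap\{|b_k|>1-2^{-j}\text{ for all }k\}.$$
We construct polynomial disks $u_1,u_2,\dots$ in $X$ with
\begin{equation}\label{iter}
\int_\T(\psi1_{X\setminus O_j})\circ u_j\le2^{-j},\qquad\|\psi\circ u_{j+1}-\psi\circ u_j\|_1\le4\cdot2^{-j}.
\end{equation}
Steps 1 and 3 produce $u_1$ from $u_0$. Given $u_j$, Step 2 shows that $\int_\T D_{O_{j+1}}\circ u_j\le3\cdot2^{-j}$. Step 3 with
$$\varphi(\zeta,x)=|\psi(x)-\psi(u_j(\zeta))|+8\psi(x)1_{X\setminus O_{j+1}}(x)$$
and $\varepsilon=2^{-j}$ then produces $u_{j+1}$. At each stage we let $u_{j+1}-u_j$ vanish at $0$ to an order greater than $\deg u_j$ and greater than a fixed large number $M_0$.

The $u_j$ are then partial sums of the Taylor series of a bounded holomorphic map $u$, whose coordinates differ from those of $u_0$ by at most $2|z|^{M_0}$. They converge to $u$ in $L^2(\T)$. Since $\psi\ge1$, the first inequality in \eqref{iter} shows that the first $K$ coordinates of $u$ are inner. The second shows that $\psi\circ u_j\to\psi\circ u$ in $L^1(\T)$. Hence $\int_\T\psi\circ u=\psi(u(0))$, that is,
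$$\sum_{k=0}^K\int_\T\log|g_k\circ u|=\sum_{k=0}^K\log a_k.$$
By Jensen's inequality each term on the left is at least the corresponding term on the right. So equality holds for each $k$, and every $g_k\circ u$ is outer. By uniqueness of the inner--outer factorization, the identities $g_k\circ u-a_k=(b_{k+1}\circ u)(g_{k+1}\circ u)$ are the first steps in the unwinding of $f=g_0\circ u$. Finally, $|f|\le1+\sigma_{0,K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $n$ be large and let $d$ be the largest integer with $d^{5d^2}\le n$. Then $K=2^d-1\ge\exp(c\sqrt{\log n/\log\log n})$. Multiply the chain of Lemma \ref{double} by $1-1/d$ and apply Lemma \ref{realize}. We obtain $f$ with
$$\|f\|_\infty\le1+e^{-d},\qquad\|f(r\,\cdot)\|_2\ge1-o(1),\qquad\|U_kf\|_\infty\le e^{-d}\quad\text{for all }k\le K.$$
Since $r^{2n}\to0$ and
$$(1-r^{2n})\|f-T_nf\|_2^2\le\|f\|_2^2-\|f(r\,\cdot)\|_2^2=o(1),$$
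the functions $f_n=f/\|f\|_\infty$ have the required properties.
\end{proof}

\subsection{Two explicit examples}\label{ex}
The polynomials $1+z+\dots+z^m$ have no roots in $\D$, so they are outer. For $f=1+z+\dots+z^n$ it follows that $B_k=z$ for $1\le k\le n$ and
$$\|f-U_Kf\|_2^2=\Big(1-\frac K{n+1}\Big)\|f\|_2^2\qquad(K\le n+1).$$
Thus $\|f\|_4$ cannot be replaced by $\|f\|_2$ in Theorem \ref{t1}.

The second example shows that bounded polynomials can require $c\log n$ steps. With $x=(1+\cos t)/2$, define a polynomial of degree at most $2m$ by
$$f(e^{it})=e^{imt}\sum_{j>m/2}\binom mjx^j(1-x)^{m-j}.$$
Then $|f|\le1$ on $\T$. By Hoeffding's inequality, $|f|\le e^{-m/8}$ on the arc $\{x\le1/4\}$ and $|f|\ge1-e^{-m/8}$ on the arc $\{x\ge3/4\}$; each arc has measure $1/3$. Let $s_k=e^{-m/8}+a_0+\dots+a_{k-1}$. As long as $s_k\le1$, the function $|G_k|=|f-U_kf|$ is at most $s_k$ on the first arc and at most $2$ on the rest of $\T$. Hence
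$$a_k=\exp\int_\T\log|G_k|\le2s_k^{1/3}\qquad\text{and}\qquad s_{k+1}\le3s_k^{1/3}.$$
For large $m$ and $K\le\frac12\log m$, induction gives $\log(1/s_K)\ge3^{-K}m/8-2$, which tends to infinity. Therefore $\|U_Kf\|_\infty\to0$ while $\|f\|_2^2\ge1/3-o(1)$.

\end{document}
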